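\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\kl{\mathrm{kl}}
\def\one{\mathbf 1}

\title{Best Arm Identification in Linked Bandits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit best arm identification in linked bandits, where one play samples a list of arms up to the first success. \citet{gupta} bounded the number of plays of the algorithm \texttt{LinkedEGE} in terms of the gaps and the means of the arms. We give a short, self-contained proof. It rests on the fact that the probability of overestimating a Bernoulli mean $\mu$ carries a factor $\mu$, so that one application of Markov's inequality pays for all the arms that are eliminated late. The proof removes one of the three terms of the bound, and also the need to know the smallest gap. The original analysis counts the plays of only one of the algorithm's two sampling steps. We show that the other step can exceed the bound, and that after a one-line change to it the same proof covers every play.
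\end{abstract}

\section{Introduction}
In a linked bandit, the agent submits a list of Bernoulli arms, and these are sampled in order until one of them returns a $1$. Arms with small means rarely end a play, so they are cheap to explore. The main theorem of \citet[Theorem~4.1]{gupta} makes this quantitative. Write $i^*$ for the best arm, $\mu_i$ for the means, $\Delta_i$ for the gaps and $\Delta$ for the smallest gap. The theorem states that, with probability at least $1-\delta$, \texttt{LinkedEGE} identifies $i^*$ within
\begin{equation}\label{original}
O\Bigg(\frac{L(\Delta)}{\Delta^2}+\sum_{i\ne i^*}\frac{\mu_iL(\Delta_i)}{\Delta_i^2}
+\sqrt{\sum_{i\ne i^*}\frac{L(\Delta_i)}{\Delta_i^2}}\;\log\frac1\delta\Bigg)
\quad\text{plays, where}\quad L(x)=\ln\Big(\frac1\delta\log_2\frac4x\Big).
\end{equation}
The constant $4$ is the usual convention that keeps the iterated logarithm positive for large gaps.

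The original proof builds on the analysis of exponential gap elimination by \citet{karnin}. It sorts the arms into dyadic gap classes, imports a sample bound for each class, reweights the classes by their means, and converts samples into plays by a concentration bound over the whole run.

In this work we charge each arm directly. Arm $i$ is due to be eliminated in round $\log_2(1/\Delta_i)$, roughly. Until then its samples cost about $\mu_i$ plays each, which gives the middle term of \eqref{original}. It can stay longer only if its mean is overestimated, and the probability of this is $\mu_i$ times a rapidly decaying factor. We can therefore afford to charge a \emph{whole play} for every late sample. This gives \eqref{original} without its last term.

One point about the statement needs care. The proof in \citet{gupta} leaves out the plays of the median elimination subroutine, on the ground that earlier plays can be reused there. We prove the theorem for the unchanged algorithm with that same count. If the subroutine's plays are included, the bound is false for standard median elimination (Section~\ref{sec:lower}). We therefore also give a one-line change to the subroutine, under which the bound holds for all plays. One proof covers both cases.

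\section{Linked Bandits}
\subsection{Problem Setting}
There are $n\ge2$ arms in a fixed order. Arm $i$ gives independent Bernoulli rewards with unknown mean $\mu_i\in[0,1]$, and a unique arm $i^*$ has the largest mean $\mu^*$. We put $\Delta_i=\mu^*-\mu_i$ and $\Delta=\min_{i\ne i^*}\Delta_i$. In a \emph{play}, the agent chooses a subsequence of the arms. They are \emph{sampled} from left to right until one returns $1$ or the subsequence is exhausted, and only these rewards are seen. Given $\delta\in(0,1)$, the agent must name $i^*$ with probability at least $1-\delta$.

For a set $S$ of arms we write $\mu(S)=\sum_{i\in S}\mu_i$, and $\hat\mu(S)$ for the corresponding sum of empirical means. All implied constants are absolute.

\subsection{Overestimating a mean}
Besides Markov's inequality, we use only the Chernoff--Hoeffding bounds \citep[Theorem~1]{hoeffding}. If $\hat\mu$ is the average of $t$ independent Bernoulli$(\mu)$ variables and $a>0$, then each of the events $\hat\mu\ge\mu+a$ and $\hat\mu\le\mu-a$ has probability at most $e^{-2ta^2}$. Moreover, for $0<\mu<p\le1$,
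\[
\P\{\hat\mu\ge p\}\le e^{-t\,\kl(p,\mu)},\qquad
\kl(p,\mu)=p\ln\frac p\mu+(1-p)\ln\frac{1-p}{1-\mu}.
\]

\begin{lemma}\label{tail}
If $ta^2\ge3$, then $\P\{\hat\mu\ge\mu+a\}\le\mu\,e^{-ta^2}$.
\end{lemma}
\begin{proof}
We may assume $0<\mu\le1-a$, since otherwise the probability is $0$. The second derivative of $\kl(p,\mu)$ in $p$ is $1/(p(1-p))$, so Taylor's formula gives
\[
\kl(\mu+a,\mu)=a^2g,\qquad g=\int_0^1\frac{(1-s)\,ds}{(\mu+as)(1-\mu-as)}.
\]
The denominator is at most $1/4$, so $g\ge2$. It is also at most $\mu+s$, so $g\ge\int_0^1\frac{ds}{\mu+s}-1\ge\ln\frac1\mu-1$. For $x=ta^2\ge3$ we get $gx\ge g+2(x-1)\ge\ln\frac1\mu+x$.
\end{proof}

\section{Sampling strategies}
\subsection{Subroutine for uniform sampling}
The routine \texttt{SuffixSample}$(S,t)$ of \citet{gupta} works as follows. Let $b_1,\dots,b_m$ be the arms of $S$ in order. Play the whole list $t$ times. Then, for $j=2,\dots,m$, play the suffix $(b_j,\dots,b_m)$ once for each $1$ that $b_{j-1}$ has returned during the call.

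Each sample of $b_{j-1}$ leads to exactly one sample of $b_j$: in the same play if it is a $0$, and in a later play if it is a $1$. So every arm is sampled exactly $t$ times, and the call uses
\begin{equation}\label{cost}
\text{at most } t\,\big(1+\hat\mu(S)\big)\text{ plays.}
\end{equation}
We may suppose that, for each call, every arm has its own independent sequence of rewards, drawn in advance and read in order. The call reads the first $t$ entries for each arm of $S$. Thus $Y=t\hat\mu(S)$ is a sum of independent Bernoulli variables, and $\E e^{\lambda Y}\le\exp((e^\lambda-1)t\mu(S))$. Markov's inequality with $\lambda=\pm1$ gives
\begin{equation}\label{mass}
\P\{\hat\mu(S)>2\mu(S)+1\}\le e^{-t},\qquad
\P\{\mu(S)>2\hat\mu(S)+2\}\le e^{-t}.
\end{equation}

\subsection{Median elimination: using \texttt{SuffixSample}}
The routine \texttt{MedianElimination}$(S,\epsilon,\eta)$ of \citet{evendar} starts from $A=S$ and runs phases $\ell=1,2,\dots$ until one arm is left. Put
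\[
a_\ell=\frac\epsilon8\Big(\frac34\Big)^{\ell-1},\qquad
\eta_\ell=\frac\eta{2^\ell},\qquad
u_\ell=\Big\lceil\frac1{a_\ell^2}\ln\frac3{\eta_\ell}\Big\rceil .
\]
Phase $\ell$ calls \texttt{SuffixSample}$(A,u_\ell)$ and keeps the $k$ arms with the largest empirical means, breaking ties arbitrarily. We consider two choices of $k$:
\[
\text{\emph{halving rule}: }\ k=\lceil|A|/2\rceil,\qquad\qquad
\text{\emph{reward rule}: }\ k=\max\{1,\lceil\hat\mu(A)/2\rceil\}.
\]
The first is the standard rule, and the second is our one-line change. Both keep at most $\lceil|A|/2\rceil$ arms. For the halving rule the next lemma is the classical guarantee. With Lemma~\ref{tail}, the classical argument covers the reward rule as well.

\begin{lemma}\label{median}
Let $0<\epsilon\le1$ and $0<\eta\le1/50$. Under either rule, with probability at least $1-3\eta$, the arm returned has mean at least $\max_{i\in S}\mu_i-\epsilon$. Under the reward rule, with probability at least $1-\eta$, the routine uses $O\big(\epsilon^{-2}\ln(1/\eta)\,(1+\mu(S))\big)$ plays.
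\end{lemma}
\begin{proof}
Condition on the set $A$ entering phase $\ell$, and let $b$ be a best arm of $A$. We claim that, except with probability $3\eta_\ell$, the phase keeps an arm of mean at least $\mu_b-2a_\ell$. Since $\sum_\ell2a_\ell=\epsilon$ and $\sum_\ell\eta_\ell=\eta$, this gives the first statement.

We may assume $\mu(A)>0$. Call arm $i$ \emph{inflated} if $\hat\mu_i\ge\mu_i+a_\ell$. By Lemma~\ref{tail}, the expected number of inflated arms is at most $\mu(A)\eta_\ell/3$. So there are fewer than $\mu(A)/6$ of them, except with probability $2\eta_\ell$. Next, $k\ge\mu(A)/6$ holds always under the halving rule, and by \eqref{mass} it holds except with probability $\eta_\ell/3$ under the reward rule. Finally, $\hat\mu_b\ge\mu_b-a_\ell$ except with probability $\eta_\ell/3$. When all three statements hold, some kept arm $j$ is not inflated. Either $b$ is kept, or $\mu_j\ge\hat\mu_j-a_\ell\ge\hat\mu_b-a_\ell\ge\mu_b-2a_\ell$. This proves the claim.

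For the second statement, let $m$ be the value of $\hat\mu(S)$ in phase 1. That phase uses at most $u_1(1+m)$ plays. If phase $\ell\ge2$ is run, then $2\le|A|\le\lceil m/2^{\ell-1}\rceil$, so $|A|\le4m/2^\ell$. Every play yields a sample, so this phase uses at most $|A|u_\ell=O(\ell(8/9)^\ell mu_1)$ plays. The total is $O(u_1(1+m))$, and by \eqref{mass} we have $m\le2\mu(S)+1$ except with probability $e^{-u_1}\le\eta$.
\end{proof}

\section{Exponential gap elimination: using \texttt{SuffixSample}}
Algorithm~\ref{alg} is Gupta's linked version of the algorithm of \citet{karnin}, with his parameters and line numbers. As in the algorithm of Karnin et al., lines 5 and 6 draw separate samples. For $i\ne i^*$, define the \emph{deadline} of arm $i$, and the last deadline, by
\[
r_i=\max\{1,\lceil\log_2(1/\Delta_i)\rceil\},\qquad R=\max_{i\ne i^*}r_i .
\]
The algorithm uses $\Delta$ only to compute the round limit $R$.

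\begin{algorithm}[ht]
\caption{\texttt{LinkedEGE}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input} $\delta$ (and $\Delta$, if the round limit is used)
\STATE $S_1\leftarrow\{1,\dots,n\}$, \ $r\leftarrow1$
\WHILE{$|S_r|>1$ (and $r\le R$)}
\STATE $\epsilon_r\leftarrow2^{-r}/4$, \ $\delta_r\leftarrow\delta/(50r^3)$, \ $t_r\leftarrow\lceil(2/\epsilon_r^2)\ln(2/\delta_r)\rceil$
\STATE obtain empirical means $\hat\mu_i^r$ from \texttt{SuffixSample}$(S_r,t_r)$
\STATE $i_r\leftarrow$ \texttt{MedianElimination}$(S_r,\epsilon_r/2,\delta_r)$
\STATE $S_{r+1}\leftarrow\{i\in S_r:\hat\mu_i^r\ge\hat\mu_{i_r}^r-\epsilon_r\}$
\STATE $r\leftarrow r+1$
\ENDWHILE
\STATE \textbf{output} the last arm chosen in line 6
\end{algorithmic}
\end{algorithm}

\subsection{Play Complexity Analysis}
\begin{theorem}\label{main}
Run \texttt{LinkedEGE}, with or without the round limit. Suppose that either
\begin{itemize}
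\item[(a)] line 6 uses the halving rule and $T$ counts the plays of line 5, as in \citet{gupta}; or
\item[(b)] line 6 uses the reward rule and $T$ counts all plays.
\end{itemize}
Then, with probability at least $1-\delta$, the algorithm stops, outputs $i^*$, and
\[
T=O\Bigg(\frac{L(\Delta)}{\Delta^2}+\sum_{i\ne i^*}\frac{\mu_iL(\Delta_i)}{\Delta_i^2}\Bigg).
\]
\end{theorem}
\begin{proof}
From $t_r=\lceil32\cdot4^r\ln(100r^3/\delta)\rceil$ we have $3t_r\le t_{r+1}\le6t_r$ and $t_{r_i}=O(L(\Delta_i)/\Delta_i^2)$. For the bound on $T$, it is therefore enough to show $T=O(B)$, where
\[
B=t_R+\sum_{i\ne i^*}\mu_it_{r_i}.
\]

\textbf{Good rounds.} Call round $r$ \emph{good} if
\begin{itemize}
\item[(i)] $\mu_{i_r}\ge\mu^*-\epsilon_r/2$;
\item[(ii)] $|\hat\mu_i^r-\mu_i|\le\epsilon_r/2$ for $i=i^*$ and for $i=i_r$;
\item[(iii)] the round adds at most $Ct_r(1+\mu(S_r))$ to $T$, where $C$ is a large absolute constant.
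\end{itemize}
Given any past with $i^*\in S_r$, these conditions fail with probability at most $3\delta_r$, $2\delta_r$ and $2\delta_r$ respectively. For (i) this is Lemma~\ref{median}. For (ii) it is Hoeffding's bound, as $i_r$ is independent of the samples of line 5. For (iii) it follows from \eqref{cost} and \eqref{mass}, together with Lemma~\ref{median} in case (b).

In a good round, the threshold in line 7 satisfies
\begin{equation}\label{threshold}
\mu^*-2\epsilon_r\ \le\ \hat\mu_{i_r}^r-\epsilon_r\ \le\ \mu^*-\epsilon_r/2\ \le\ \hat\mu_{i^*}^r ,
\end{equation}
so $i^*$ survives. Summing over the first round that is not good, we find that all rounds run are good except with probability $7\sum_r\delta_r<\delta/5$.

\textbf{Late arms.} Rewards are drawn in advance, so $\hat\mu_i^r$ is defined for all $i$ and $r$, whether or not the algorithm looks at it. Put
\[
Z=\sum_{i\ne i^*}\ \sum_{r\ge r_i}t_{r+1}\,\one\{\hat\mu_i^r\ge\mu_i+\Delta_i/2\}.
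\]
For $r=r_i+j$ we have $t_r(\Delta_i/2)^2\ge8\cdot4^j\ln(100/\delta)\ge(j+1)\ln(100/\delta)$. By Lemma~\ref{tail}, the indicator has mean at most $\mu_i\,\delta\,100^{-(j+1)}$. Since $t_{r+1}\le6^{j+1}t_{r_i}$,
\[
\E Z\le\delta\sum_{i\ne i^*}\mu_it_{r_i}\sum_{j\ge0}\Big(\frac6{100}\Big)^{j+1}\le\frac{\delta B}{10}.
\]
By Markov's inequality, $Z\le B$ except with probability $\delta/10$.

\textbf{Counting plays.} Suppose that all rounds run are good and that $Z\le B$. This has probability at least $1-\delta$. Call a suboptimal arm $i\in S_r$ \emph{late} if $r>r_i$, and let $N_r$ be the number of late arms in round $r$. A late arm survived round $r-1\ge r_i$, so \eqref{threshold} gives $\hat\mu_i^{r-1}\ge\mu^*-2\epsilon_{r-1}\ge\mu_i+\Delta_i/2$. Hence $\sum_rt_rN_r\le Z$, where the sum is over the rounds that are run.

A round $r>R$ is run only if it has a late arm. So every round that is run satisfies $1+\mu^*\le2\cdot\one\{r\le R\}+2N_r$. Bounding the mean of each late arm by $1$, and using $\sum_{r\le s}t_r\le\frac32t_s$, we obtain
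\[
\frac TC\ \le\ \sum_rt_r\big(1+\mu(S_r)\big)
\ \le\ 2\sum_{r\le R}t_r+\sum_{i\ne i^*}\mu_i\sum_{r\le r_i}t_r+3Z\ \le\ 6B .
\]
In particular there is a last round $r$. Both $i_r$ and $i^*$ lie in $S_{r+1}$, so they coincide if $|S_{r+1}|=1$. Otherwise the round limit was reached, and (i) gives $\mu^*-\mu_{i_R}\le\epsilon_R/2<\Delta$. In both cases the output is $i^*$.
\end{proof}

\subsection{Comparison with the original analysis}
The proof in \citet{gupta} quotes Lemmas 3.3 and 3.5 of \citet{karnin}. The second of these rests on a further lemma, which shows that every dyadic gap class shrinks by a constant factor in every round after its deadline. Here the classes, the shrinkage lemma, the per-class sample bound and the reweighting by means are all replaced by the computation of $\E Z$.

Two delicate steps disappear with them. The reweighting uses $\mu^*-2^{-s}<2\mu_i$ whenever $2^{-s}\le\Delta_i<2^{1-s}$, which fails for $\mu^*=3/4$ and $\mu_i=0$. The final step applies Hoeffding's inequality to a sum whose number of terms depends on the rewards. That step is also the source of the square root in \eqref{original}.

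\section{Lower Bound for the Halving Rule}\label{sec:lower}
The two cases of Theorem~\ref{main} cannot be merged: the unchanged algorithm does not satisfy \eqref{original} when all its plays are counted.

\begin{proposition}
Let $n=2^m$ with $m\ge1$, let $\delta=1/10$, and let the means be $(1/4,0,\dots,0)$. Then \eqref{original} is $O(\sqrt n)$, but \texttt{LinkedEGE} with the halving rule always makes at least $n^{0.83}$ plays in total. This remains true if line 6 may reuse earlier samples.
\end{proposition}
\begin{proof}
The three terms of \eqref{original} are $O(1)$, $0$ and $O(\sqrt n)$. The first call to \texttt{MedianElimination} has $m$ phases. Each arm in the last phase needs $u_m\ge(16/9)^m\ge n^{0.83}$ samples, and a play samples a given arm at most once.
\end{proof}

\section{Related work}
The model, \texttt{SuffixSample} with its cost \eqref{cost}, and \texttt{LinkedEGE} are due to \citet{gupta}. The elimination scheme and the argument that the best arm survives come from \citet{karnin}, who also use Markov's inequality, class by class and round by round. Lemma~\ref{median} follows the proof of \citet{evendar}, with the total mean in place of the number of arms. Giving each arm a deterministic allowance and bounding its random excess is familiar from the analysis of upper confidence bound algorithms, for example in \citet{jamieson}. The growth of the exponent like $\ln(1/\mu)$, on which Lemma~\ref{tail} depends, is already present in \citet[Theorem~1]{hoeffding}; see also \citet{kearns}. Our contribution is the use of the resulting factor $\mu$ to pay for late arms and to shorten median elimination.

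The closest result to the reward rule is that of \citet{sabato}. In her pay-per-reward model a pull costs an amount proportional to the arm's mean. She finds an $\epsilon$-best arm at a cost governed by the sum of the means and independent of the number of arms. The second statement of Lemma~\ref{median} is a guarantee of the same kind.

\citet{zhong} study best arm identification in cascading bandits, which have the same feedback but lists of fixed length. Their confidence intervals use a union bound over the arms and so carry a factor $\log n$. For standard bandits, \citet{aronow} prove the gap-entropy conjecture, which refines the bound of Karnin et al. Their bounds count samples and have no weights $\mu_i$.

\section{Discussion and Future work}
An arm with a small mean is cheap to sample in a linked bandit, and it is also unlikely to be overestimated. The two effects carry the same factor $\mu_i$, which is why a crude charge for late arms is enough. We have treated only the upper bound of \citet{gupta}, and not the accompanying lower bound. It would be interesting to know whether the iterated logarithms in Theorem~\ref{main} can be refined to a gap entropy weighted by the means.

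\end{document}
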